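# ASYMPTOTICALLY OPTIMAL ORDER-STATISTIC DISTANCES BETWEEN PATCHES UNDER MIXED GAUSSIAN-IMPULSE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted sums of ordered squared differences between two noisy patches, in a model with independent pixels and a common law for the outliers. Delon and Desolneux expanded the mean of such a distance for constant patches and pure impulse noise, and deduced a choice of binomial weights. We extend their expansion to arbitrary patches and to mixed noise, with explicit remainders at every patch size. For large patches and a nonzero Gaussian component, we then find the exact limiting minimax error of patch comparison. Nonnegative weights attain it among all monotone dissimilarities. On a class of small differences, signed weights attain it among all functions of the pixel differences. When the Gaussian noise tends to zero and the outlier law has no atom at zero, optimal nonnegative weights have an explicit form that does not depend on this law. In that regime, and at the optimal detection scale, the binomial weights do no better than a coin toss.

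**Key words.** patch similarity, impulse noise, Gaussian noise, order statistics, minimax testing, isotonic projection.

## 1. Introduction.

Non-local denoising methods [2] must decide which noisy patches come from the same original. The Euclidean distance is unsuitable for this task when some pixels have been replaced by impulses. One remedy is to lower the influence of the pixels flagged by a detector such as ROAD [7], as is done in [9]. Another is to sort the $n$ squared differences between the patches and to weight them by rank:
$$D_w=\sum_{k=1}^n w_kX_{(k)}.$$
This distance was introduced by Delon and Desolneux [5] and is the basis of the PARIGI algorithm [6].

Its weights are justified by Theorem 3.1 of [5]. Suppose that each $X_i$ equals $\alpha$ with probability $q$, and is otherwise drawn from a law $F$ with no atom at $0$. The theorem says that, as $\alpha\to0$, the mean of $D_w$ exceeds its value at $\alpha=0$ by
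$$\alpha\sum_k w_kB(n,k,q)+o(\alpha),\tag{1.1}$$
where $B$ is the binomial tail. For fixed $\sum w_k^2$, the slope is largest when $w_k$ is proportional to $B(n,k,q)$. We know of no later strengthening of this result. It covers only constant patches without Gaussian noise, and it ignores the fluctuations of $D_w$. It also makes no comparison with other kinds of dissimilarity.

The present paper addresses these points.

- We extend (1.1) to arbitrary patches and to mixed noise, with explicit remainders for every $n$ (Theorem 3.1).
- For mixed noise and $n\to\infty$, we find the smallest error achievable by any monotone dissimilarity, and show that nonnegative weights attain it. On a class of small differences, signed weights attain the smallest error achievable by any function of the $X_i$ (Theorem 4.1).
- When the Gaussian noise tends to zero and $F$ has no atom at $0$, we give optimal nonnegative weights that do not depend on $F$. The binomial weights are then powerless at the optimal scale (Theorem 5.1). In the image model with uniform impulses, the optimality of signed weights holds in this regime against all functions of the two patches (Proposition 6.1).

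Several ingredients are borrowed. Patch similarity is treated as a hypothesis test by Deledalle, Denis and Tupin [4]. Building efficient rank weights from the derivative of a score goes back to Chernoff, Gastwirth and Johns [3], and our linearization follows the differential approach of Boos [1]. The use of product priors, leading to a minimum-norm problem, comes from minimax signal detection [11]. Projections of scores on cones appear in one-sided testing [13]. For $1-q$ up to about $0.2$, the equation giving our trimming level is the one Huber obtained for robust scale estimation [10, Chapter 5]. Weighted order statistics were recently used to estimate a noise scale in the presence of a signal [8], which is a different problem from ours.

Section 2 sets up the model and Section 3 studies the mean of the distance. The optimality theorem is proved in Section 4 and made explicit in Section 5. Section 6 returns to images and discusses the limits of the results.

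## 2. Comparison of noisy patches.

### 2.1. Noise model.

Let $P^0,Q^0\in[0,M]^n$ be two original patches. Independently at each pixel, a $\mathcal N(0,\sigma^2)$ noise is added, and with probability $p\in(0,1)$ the result is replaced by a continuous uniform variable on $[0,M]$. This gives $P$ and $Q$. We call this the *image model*, and we put
$$\theta=P^0-Q^0,\qquad q=(1-p)^2,\qquad s^2=2\sigma^2 .$$

As in [5], we mostly work with an arbitrary outlier law $F$ on $[0,\infty)$. The variables $X_1,\dots,X_n$ are independent, and
$$X_i=|\theta_i+sZ_i|^2\ \text{ with probability } q,\qquad X_i\sim F\ \text{ otherwise},\tag{2.1}$$
where the $Z_i$ are standard normal. In the first case we call $i$ *clean*. We use the same letter for a law and its distribution function.

The symbol $|\cdot|$ in (2.1) has two readings.

- *On the line*, it is the absolute value. The model of [5] is the case $s=0$ with constant $\theta_i$.
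- *On the circle*, $|y|=\operatorname{dist}(y,M\mathbb Z)$, the law $F$ is carried by $[0,M^2/4]$, and $\theta_i$ is taken in $[-M/2,M/2]$.

With ordinary differences, the outlier law in the image model depends on the gray levels, so (2.1) is an idealization. With circular differences $X_i=|P_i-Q_i|^2$ it is exact, because a difference involving an impulse is uniform modulo $M$. The price is that black and white are identified.

### 2.2. Distances and errors.

We allow $w\in\mathbb R^n$ and write $V(w)=\sum_{k<n}|w_{k+1}-w_k|$. Let $N_i(t)$ be the number of indices $j\ne i$ with $X_j\le t$. As a function of $X_i$, the distance is piecewise linear:
$$D_w=D_w\big|_{X_i=0}+\int_0^{X_i}w_{1+N_i(t)}\,dt.\tag{2.2}$$

A *dissimilarity* is any measurable real function $D(X_1,\dots,X_n)$. It is *monotone* if it is nondecreasing in each variable. Examples are the $\ell^p$ distances and all $D_w$ with $w\geq 0$. The error of $D$ against a set $\Theta$ of differences is
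$$\mathcal E(D,\Theta)=\inf_{t}\Big\{\mathbb P_0(D>t)+\sup_{\theta\in\Theta}\mathbb P_\theta(D\le t)\Big\}.$$
A coin toss has total error $1$.

Finally, $b(n,k,q)=\binom nkq^k(1-q)^{n-k}$ and $B(n,k,q)=\sum_{j\ge k}b(n,j,q)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 3. Mean value of the distance.

**Theorem 3.1.** *Consider (2.1) on the line, with $F$ of finite mean. Let $n\geq1$ and $w,\theta\in\mathbb R^n$.*

*(a) Suppose $s>0$. Let $H$ be the distribution function of $X_1$ for $\theta=0$, and put $d_k=nq\,\mathbb E\,b\big(n-1,k-1,H(s^2\chi_3^2)\big)$. Then*
$$\Big|\mathbb E_\theta D_w-\mathbb E_0D_w-\frac{\|\theta\|_2^2}{n}\sum_kw_kd_k\Big|\le\frac32\,q\,V(w)\,\frac{\|\theta\|_4^4}{s^2}.$$

*(b) Suppose $s=0$, and let $\alpha_1\le\dots\le\alpha_n$ be the ordered $\theta_i^2$. Then*
$$\Big|\mathbb E_\theta D_w-\mathbb E_0D_w-\sum_i\alpha_i\sum_{k\le i}w_k\,q\,b(i-1,k-1,q)\Big|\le nq(1-q)V(w)\sum_i\alpha_iF(\alpha_i).$$

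Conditioning on the time of the $k$th success gives $\sum_{i=k}^nq\,b(i-1,k-1,q)=B(n,k,q)$. For constant patches, (b) is therefore (1.1) with an explicit remainder. The constant in (a) depends on neither $n$ nor $F$, and $V(w)\le1$ for both the binomial and the trimmed weights.

*Proof.* For (b), we may assume $\theta_i^2=\alpha_i$. Raise the clean values from $0$ to $\alpha_i$ one at a time, in the order $i=n,\dots,1$. By (2.2), step $i$ adds
$$q\int_0^{\alpha_i}\mathbb E\,w_{1+N_i(t)}\,dt$$
to the mean. At that step, for $t<\alpha_i$, the count $N_i(t)$ is the number of clean indices $j<i$, unless some outlier is at most $t$. The former number is binomial with parameters $i-1$ and $q$. The exceptional event has probability at most $n(1-q)F(\alpha_i)$, and it changes the weight by at most $V(w)$. Summing over $i$ proves (b).

For (a), scale so that $s=1$. Put $a_i=\theta_i^2$ and $m(a)=\mathbb E_\theta D_w$. Let $f^{(\nu)}_a$ be the chi-square density with $\nu$ degrees of freedom and noncentrality $a$. Its representation as a Poisson mixture gives
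$$\partial_a\int_0^tf_a^{(1)}=-f_a^{(3)}(t),\qquad \partial_af^{(3)}_a=\tfrac12\big(f_a^{(5)}-f_a^{(3)}\big),\tag{3.1}$$
and justifies the differentiations below. By (2.2),
$$\partial_im=q\int_0^\infty f^{(3)}_{a_i}(t)\,\mathbb E\,w_{1+N_i(t)}\,dt .$$
At $a=0$ this equals $n^{-1}\sum_k w_kd_k$. By (3.1), we also have $|\partial_i^2m|\le qV(w)/2$ everywhere.

For $i\neq j$, let $N_{ij}(t)$ count the values at most $t$ among the indices other than $i,j$. Put $\omega_{ij}(t)=\mathbb E|w_{2+N_{ij}(t)}-w_{1+N_{ij}(t)}|$. Conditioning on whether $X_j\le t$ gives
$$|\partial_i\partial_jm|\le q^2\int_0^\infty f^{(3)}_{a_i}f^{(3)}_{a_j}\,\omega_{ij}.$$

We claim that $(f_a^{(3)})^2\le\frac52f_a^{(1)}$. With $y=\sqrt t$ and $z=\sqrt a$,
$$f_a^{(1)}(t)=\frac{\varphi(y-z)+\varphi(y+z)}{2y},\qquad \frac{f_a^{(3)}(t)}{f_a^{(1)}(t)}=\frac{y\tanh(yz)}{z}.$$
Separating the cases $z\le1$ and $z\ge1$, we obtain
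$$\frac{(f_a^{(3)})^2}{f_a^{(1)}}\le\varphi(y-z)\min\Big(y^3,\frac y{z^2}\Big)\le\sup_{v\ge0}\,(1+v)^3\varphi(v)<\frac52 .$$

Now fix $i$ and $k$. The events "$j$ is clean and has rank $k$ among the indices other than $i$" are almost surely disjoint, so
$$\sum_{j\ne i}\int_0^\infty qf^{(1)}_{a_j}(t)\,\mathbb P(N_{ij}(t)=k-1)\,dt\le1 .$$
Hence $\sum_{j\neq i}\int qf_{a_j}^{(1)}\omega_{ij}\le V(w)$. For any $x\in[0,\infty)^n$, the inequality
$$2x_ix_jf^{(3)}_{a_i}f^{(3)}_{a_j}\le x_i^2(f^{(3)}_{a_j})^2+x_j^2(f^{(3)}_{a_i})^2$$
and the symmetry of $\omega_{ij}$ then give
$$\sum_{i\ne j}x_ix_j|\partial_i\partial_jm|\le\tfrac52\,qV(w)\sum_ix_i^2.$$
This holds at every point $a$. Taylor's formula proves (a), with constant $\frac12(\frac12+\frac52)$. ∎

## 4. Choice of the weights.

A large slope is useful only if the fluctuations of $D_w$ are small. We now optimize the error itself.

### 4.1. Asymptotic setting.

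We let $n\to\infty$ with $q$ fixed, in one of two regimes.

- *Fixed noise:* $s>0$ and $F$ do not depend on $n$.
- *Low noise:* $s=s_n>0$ tends to $0$, at any rate, and $F$ is fixed with $F(0)=0$.

From now on we divide the $X_i$ by $s^2$, rescale $|\cdot|$ accordingly, and put $a_i=\theta_i^2/s^2$. For $\theta=0$, each observation has the law $G_n$ of
$$X=\varepsilon|Z|^2+(1-\varepsilon)Y,$$
where $\varepsilon$ is Bernoulli$(q)$, $Y$ is a rescaled outlier, and $\varepsilon,Z,Y$ are independent.

The limit law $G$ is $G_n$ itself for fixed noise. For low noise, it is the law of the variable equal to $Z^2$ if $\varepsilon=1$ and to $+\infty$ otherwise. It lives on $[0,\bar x]$, where $\bar x=(M/2s)^2$ for fixed noise on the circle, and $\bar x=\infty$ in the other cases. The function $G$ is strictly increasing.

**Alternatives.** Fix $r>0$ and $\tau\in[0,\infty)$ with $\tau^2\le\bar x$. If $\tau>0$, put $\tau_n=\tau$. If $\tau=0$, take any $\tau_n\to0$ with $\tau_n^2\sqrt n\to\infty$. Define
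$$\Theta_n=\Big\{\theta:\sum_i\min(a_i,\tau_n^2)\ge r\sqrt n\Big\},$$
$$\Theta_n'=\Big\{\theta:\max_ia_i\le\tau_n^2,\ \ r\sqrt n\le\sum_ia_i\le2r\sqrt n\Big\}\subset\Theta_n .$$
Some saturation is unavoidable, since an impulse can hide a single large difference. The choice $\tau=0$ describes diffuse differences, and includes constant patches.

**Scores.** Put
$$h_a(z)=\frac{e^{-a/2}\cosh(\sqrt a\,z)-1}{a},\qquad h_0(z)=\frac{z^2-1}2 .$$
The variable $h_a(Z)$ is centered, is at least $-1/2$, and depends continuously on $a\geq 0$ in $L^4$. Let $S^n_a(X)=\mathbb E[\varepsilon h_a(Z)\mid X]$, and define $S_a$ in the same way for the limit variable. A Gaussian shift with a random sign has likelihood ratio $1+ah_a$, and $|\cdot|$ is even. Therefore
$$X_i\text{ has density }1+a_iS^n_{a_i}\text{ with respect to }G_n.\tag{4.1}$$
For a probability measure $\mu$, we write $h_\mu,S^n_\mu,S_\mu$ for the averages over $a\sim\mu$.

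Let $\Pi$ be the projection of $L^2(G)$ on the cone of nondecreasing functions, and let $\Pi_n$ be its analogue for $G_n$. We use the following standard facts (see [14]).

- The function $\Pi g$ is the unique nondecreasing function with $\langle g-\Pi g,\Pi g\rangle=0$ and $\langle g-\Pi g,\phi\rangle\le0$ for all nondecreasing $\phi$.
- It is the conditional expectation of $g$ given $\Pi g$.
- The map $\Pi$ is $1$-Lipschitz, and $\|\Pi g\|^2$ has gradient $2\Pi g$.

Our two constants are
$$\gamma=\min_\mu\|S_\mu\|,\qquad\gamma_+=\min_\mu\|\Pi S_\mu\|,\tag{4.2}$$
where $\mu$ ranges over the probability measures on $[0,\tau^2]$. The minima exist by compactness.

Both constants are positive, because some nondecreasing $\phi$ has $\langle\phi,S_a\rangle>0$ for all $a\le\tau^2$. If $\bar x=\infty$, take $\phi=\mathbf 1_{(1,\infty]}$ and use (3.1). Otherwise take $\phi(x)=-\cos(\pi\sqrt{x/\bar x})$. The inner product is then a positive multiple of $(1-\cos(\pi\sqrt{a/\bar x}))/a$.

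### 4.2. Optimality theorem.

**Theorem 4.1.** *In either regime, on the line or on the circle,*
$$\text{(a)}\qquad\lim_n\ \inf_{D\text{ monotone}}\mathcal E(D,\Theta_n)=\lim_n\ \inf_{w\ge0}\mathcal E(D_w,\Theta_n)=2\Phi(-r\gamma_+/2),$$
$$\text{(b)}\qquad\lim_n\ \inf_{D}\mathcal E(D,\Theta'_n)=\lim_n\ \inf_{w\in\mathbb R^n}\mathcal E(D_w,\Theta'_n)=2\Phi(-r\gamma/2).$$

The detection scale is thus $\|\theta\|_2^2\asymp s^2\sqrt n$, and restricting attention to weighted order statistics costs nothing, even in the constant. No density or moment is required of $F$.

The proof rests on two lemmas. A *profile* is a right-continuous function $J$ of bounded variation on $[0,1]$. When $\bar x=\infty$, we also require that $J$ vanish on $[G(A_0),1]$ for some finite $A_0$. We associate with it
$$w_k=n\int_{(k-1)/n}^{k/n}J(u)\,du,\qquad\psi_J(x)=\int_0^xJ(G(t))\,dt .$$

**Lemma 4.2.** *Let $J$ be a profile such that $\kappa=\min_{a\le\tau^2}\langle\psi_J,S_a\rangle>0$, and put $v^2=\operatorname{Var}_G\psi_J$. Then*
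$$\limsup_n\mathcal E(D_w,\Theta_n')\le2\Phi(-r\kappa/2v).$$
*If $J\ge0$, the same bound holds for $\Theta_n$.*

*Proof.* Consider any sequence $\theta\in\Theta'_n\cup\{0\}$. Let $\hat G$ be the empirical distribution function, and put $\Delta=\sup|\hat G-G_n|$. Symmetrization and Doob's inequality give $\mathbb E\sup|\hat G-\mathbb E\hat G|\le4/\sqrt n$. By (4.1), $\sup|\mathbb E\hat G-G_n|=O(n^{-1}\sum a_i)$. Hence $\Delta=O_{\mathbb P}(n^{-1/2})$.

With $\Lambda(u)=\int_u^1J$, we have the identity
$$D_w=n\int_0^\infty\Lambda(\hat G(t))\,dt .$$
Put $A=\bar x$ if $\bar x<\infty$, and $A=A_0+1$ otherwise. With probability tending to one, the integrand vanishes for $t\ge A$.

On $[0,A]$, the clean component ensures that $G_n(t')-G_n(t)\ge\omega(t'-t)$ for $t<t'$ and large $n$, with a fixed $\omega>0$. Each set $\{t\le A:|G_n(t)-u|\le\Delta\}$ therefore has length at most $2\Delta/\omega$. Integrating this bound against the variation measure $|dJ|(u)$ gives
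$$\int_0^A\big|\Lambda(\hat G)-\Lambda(G_n)+J(G_n)(\hat G-G_n)\big|\,dt\le\frac{2\Delta^2}{\omega}\,|dJ|([0,1]).$$
It follows that, for constants $z_n$ not depending on $\theta$,
$$D_w=z_n+\sum_i\psi_n(X_i)+O_{\mathbb P}(1),\qquad\psi_n(x)=\int_0^{\min(x,A)}J(G_n(t))\,dt.\tag{4.3}$$
Since $G_n\to G$ uniformly on $[0,A]$, the same bound on lengths shows that $\psi_n\to\psi_J$ uniformly.

By (4.1), uniformly in $i$,
$$\mathbb E_\theta\psi_n(X_i)-\mathbb E_0\psi_n(X_i)=a_i\,q\,\mathbb E\big[h_{a_i}(Z)\psi_n(|Z|^2)\big]\ge a_i(\kappa-o(1)).$$
Also $n^{-1}\sum_i\operatorname{Var}_\theta\psi_n(X_i)\to v^2$, because $n^{-1}\sum a_i\to0$. The summands are bounded, so the central limit theorem applies. Choose the threshold
$$z_n+n\mathbb E_0\psi_n(X_1)+r\kappa\sqrt n/2 .$$
Each of the two errors is then at most $\Phi(-r\kappa/2v)+o(1)$. The sequence $\theta$ was arbitrary, so the bound is uniform on $\Theta_n'$.

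If $J\ge0$, then $D_w$ is monotone. The law of $X_i$ increases stochastically with $a_i$. Indeed, $|\sqrt{a_i}+Z|$ is the position at time one of a reflected Brownian motion started at $\sqrt{a_i}$, and two such motions can be made to coincide once they meet. Every element of $\Theta_n$ dominates an element of $\Theta'_n$ coordinatewise in absolute value, which proves the last assertion. ∎

The second lemma is the usual local asymptotic normality bound [15, Chapter 7].

**Lemma 4.3.** *Let $\nu_n$ be probability measures. Let $g_n\ge-1/2$ be centered and bounded in $L^4(\nu_n)$, with $\limsup\|g_n\|_2\le\Gamma$. For $\rho>0$, every test between $\nu_n^{\otimes n}$ and $\big((1+\rho n^{-1/2}g_n)\nu_n\big)^{\otimes n}$ has total error at least $2\Phi(-\rho\Gamma/2)-o(1)$.*

*Proof.* Pass to a subsequence along which $\|g_n\|_2\to v\le\Gamma$. We have $\log(1+y)=y-y^2/2+O(|y|^3)$ for $y\ge-1/2$. By Lyapunov's theorem and Chebyshev's inequality, the log-likelihood ratio $L_n$ converges under $\nu_n^{\otimes n}$ to $\mathcal N(-\rho^2v^2/2,\rho^2v^2)$. The least total error is $\mathbb E\min(1,e^{L_n})$, which tends to $2\Phi(-\rho v/2)$. ∎

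*Proof of Theorem 4.1.*

**Upper bounds.** Let $\mu$ attain the relevant minimum in (4.2). Put $\psi^*=\Pi S_\mu$ in case (a) and $\psi^*=S_\mu$ in case (b). Differentiating along the segment from $\mu$ to $\delta_a$ gives
$$\langle\psi^*,S_a\rangle\ge\langle\psi^*,S_\mu\rangle=\|\psi^*\|^2\qquad(0\le a\le\tau^2),\tag{4.4}$$
with equality for $\mu$-almost every $a$.

Approximate $\psi^*$ in $L^2(G)$ by smooth functions $\psi$ that are constant near $\bar x$. In case (a) they can be taken nondecreasing. Indeed, $\psi^*$ is a limit of nondecreasing step functions, and the indicator of an interval containing $\bar x$ is a bounded pointwise limit of such functions $\psi$.

As $G$ is strictly increasing, its quantile function $G^{-1}$ is continuous and $G^{-1}(G(t))=t$. Thus $J=\psi'\circ G^{-1}$ is a profile, with $\psi_J=\psi-\psi(0)$. The $S_a$ are centered and bounded in $L^2(G)$. By (4.4), the ratio $\kappa/v$ therefore tends to $\|\psi^*\|$ as $\psi\to\psi^*$. Lemma 4.2 gives both upper bounds.

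**Lower bound in (b).** Fix $\rho\in(r,2r)$ and put $\eta_n=\min(\tau_n^2,n^{-1/4})$. Let $\mu_n$ be the image of $\mu$ under $a\mapsto\max(a,\eta_n)$. Draw the $a_i$ independently from the measure
$$\rho\,n^{-1/2}a^{-1}\mu_n(da),\tag{4.5}$$
completed to a probability by an atom at $0$. This is possible for large $n$, since $\eta_n\sqrt n\to\infty$. The sum $\sum a_i$ has mean $\rho\sqrt n$ and variance $O(\sqrt n)$. Hence $\theta\in\Theta_n'$ with probability tending to one.

Under this prior, the $X_i$ are i.i.d. with density $1+\rho n^{-1/2}g_n$, where $g_n=S^n_{\mu_n}$. The functions $g_n$ are centered, at least $-1/2$ and bounded in $L^4$, and $\|g_n-S^n_\mu\|_2\to0$. For fixed noise, $S^n_\mu=S_\mu$. For low noise, Jensen's inequality gives
$$\|S^n_\mu\|^2\le q\,\mathbb Eh_\mu(Z)^2=\|S_\mu\|^2.$$
Apply Lemma 4.3 with $\Gamma=\gamma$ and let $\rho\downarrow r$.

**Lower bound in (a).** Use the same construction with the minimizer for $\gamma_+$, and put $\tilde g_n=\Pi_ng_n$. Being a conditional expectation of $g_n$, this function is centered, at least $-1/2$ and bounded in $L^4$.

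Since $\langle g_n-\tilde g_n,\phi\rangle\le0$ for nondecreasing $\phi$, the law with density $1+\rho n^{-1/2}\tilde g_n$ stochastically dominates the law with density $1+\rho n^{-1/2}g_n$. For monotone $D$, replacing $g_n$ by $\tilde g_n$ can therefore only decrease $\mathbb P(D\le t)$. By Lemma 4.3, it remains to prove
$$\limsup_n\|\Pi_nS^n_\mu\|\le\|\Pi S_\mu\| .\tag{4.6}$$

For fixed noise the two norms are equal. For low noise, take a subsequence realizing the upper limit, which we may assume positive, and put $\phi_n=\Pi_nS_\mu^n/\|\Pi_nS^n_\mu\|$. These functions are nondecreasing and have norm one, so they are uniformly bounded on compact subsets of $(0,\infty)$. By Helly's theorem, a further subsequence converges pointwise on $(0,\infty)$ to a nondecreasing $\phi$. Set $\phi(\infty)=\max(0,\sup\phi)$.

Since $Y\to\infty$ in probability, Fatou's lemma gives $\|\phi\|\le1$ in $L^2(G)$. The variables $\phi_n(|Z|^2)$ are bounded in $L^2$ and converge almost surely to $\phi(Z^2)$, so they converge weakly. Consequently
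$$\|\Pi_nS_\mu^n\|=q\,\mathbb E\big[h_\mu(Z)\phi_n(|Z|^2)\big]\longrightarrow\langle S_\mu,\phi\rangle\le\|\Pi S_\mu\|,$$
which is (4.6). ∎

When $\tau=0$, the lower bounds already hold against the single constant difference $a_i=r/\sqrt n$. To see this, replace the prior by this point and use $g_n=S^n_{r/\sqrt n}$ with $\rho=r$. The theorem is thus sharp for constant patches as well.

## 5. The case of low Gaussian noise.

An attractive feature of (1.1) is that it does not involve $F$. Under the same hypothesis $F(0)=0$, the optimal weights share this feature as $s\to0$.

**Theorem 5.1.** *Consider the low-noise regime, on the line or on the circle.*

*(a) Let $\tau=0$. Let $c>1$ be the unique solution of*
$$q\,\mathbb E(Z^2-c)_+=(1-q)(c-1),$$
*and put $\beta=q\,\mathbb P(Z^2\le c)$. The trimming profile $J=\mathbf 1_{[0,\beta)}$ attains the limit in Theorem 4.1(a). Moreover*
$$\gamma_+^2=\frac q2\,\mathbb P(\chi_3^2\le c),\qquad\gamma^2=\frac q2 .$$

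*(b) Let $\tau>0$. There are $\lambda\in[0,1]$ and $\beta\in(0,q)$, depending only on $q$ and $\tau$, such that the limit in Theorem 4.1(a) is attained by*
$$J(u)=\Big(1-\lambda+\lambda e^{-\tau^2/2}\,\frac{\sinh(\tau z)}{\tau z}\Big)\mathbf 1_{u<\beta},\qquad z=\Phi^{-1}\Big(\frac{1+u/q}2\Big).$$

*(c) Let $w_k=B(n,k,q)$. For every sequence of differences with $\|\theta\|_2^2=O(s^2\sqrt n)$, we have $\mathcal E(D_w,\{\theta\})\to1$.*

The optimal error in (a) and (b) is as small as we wish when $r$ is large, while the error of the binomial weights tends to $1$ for every $r$. The reason is that they keep a substantial weight near rank $nq$, where the clean values end and the outliers begin. Table 5.1 gives the constants in (a).

| $p$ | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|
| $q$ | 0.81 | 0.64 | 0.49 | 0.25 |
| $c$ | 2.06 | 1.59 | 1.37 | 1.15 |
| $\beta$ | 0.69 | 0.51 | 0.37 | 0.18 |
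| $\gamma_+^2/\gamma^2$ | 0.44 | 0.34 | 0.29 | 0.23 |

*Table 5.1. Rounded constants for low noise and $\tau=0$. The fraction of ranks to keep is $\beta$. The last row measures the cost of monotonicity.*

*Proof of (a) and (b).* Let $\mu$ attain $\gamma_+$. For finite $x$, the function $S_\mu(x)=h_\mu(\sqrt x)$ is convex and strictly increasing, with $S_\mu(0)<0$. At infinity, $S_\mu(\infty)=0$. By monotonicity and continuity, there is a unique $c\in(0,\infty)$ such that
$$q\,\mathbb E\big(S_\mu(Z^2)-S_\mu(c)\big)_+=(1-q)S_\mu(c),$$
and it satisfies $S_\mu(c)>0$.

Put $\psi(x)=S_\mu(\min(x,c))$. The difference $S_\mu-\psi$ has mean zero. It vanishes on $[0,c]$, is positive on $(c,\infty)$ and is negative at $\infty$. It is therefore orthogonal to $\psi$, and its inner product with every nondecreasing function is nonpositive. Thus $\psi=\Pi S_\mu$.

By (4.4) and Lemma 4.2, the profile $J=2\psi'\circ G^{-1}$ is optimal. It vanishes from $\beta=G(c)$ on. By (3.1),
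$$\langle\psi,S_a\rangle=q\,\bar g(a),\qquad\text{where}\quad\bar g(a)=\frac1a\int_0^ag,\quad g(a)=\int_0^c\psi'f^{(3)}_a .$$

If $\tau=0$, then $S_\mu(x)=(x-1)/2$ for finite $x$. This gives the stated equation and profile, together with
$$\gamma_+^2=q\,g(0)=\frac q2\,\mathbb P(\chi_3^2\le c),\qquad \gamma^2=q\,\mathbb Eh_0(Z)^2=\frac q2 .$$

If $\tau>0$, we use the variation-diminishing property [12, Chapter 5]. It states that integration against a totally positive kernel does not increase the number of sign changes, and preserves the order of the signs when their number is unchanged. Up to positive factors depending on one variable, $f_a^{(3)}(t)$ is a power series in $at$ with positive coefficients, so it is totally positive.

The function $\psi'$ is positive and nondecreasing on $[0,c)$, and zero afterwards. For every real $y$, the function $\psi'-y$ thus has at most two sign changes, and if it has two, the signs are $-,+,-$. Hence $g-y$ never takes the signs $+,-,+$ in this order. This means that $g$ is first nondecreasing and then nonincreasing, either part possibly being empty.

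The identity $(a^2\bar g')'=ag'$ shows that $\bar g$ has the same shape. Being analytic, positive and vanishing at infinity, $\bar g$ is constant on no interval. Its minimum on $[0,\tau^2]$ is therefore attained only at endpoints. The equality case in (4.4) gives $\mu=(1-\lambda)\delta_0+\lambda\delta_{\tau^2}$, and differentiating $S_\mu$ yields the stated profile. ∎

*Proof of (c).* We first show that, for every $K>0$,
$$\sup_t\ \mathbb P_0\big(t-K\sqrt n<D_w\le t\big)\longrightarrow0 .\tag{5.1}$$
Let $C_1,\dots,C_n$ be copies of $|Z|^2$, let $Y_1,\dots,Y_n$ be copies of $Y$, and let $N$ be binomial with parameters $n$ and $q$, all independent. Put
$$T_m=D_w(C_1,\dots,C_m,Y_{m+1},\dots,Y_n).$$
Under $\mathbb P_0$, the distance has the law of $T_N$.

Fix $A>4$ and $R>0$, and let $I=\{m:|m-nq|\le R\sqrt n\}$. Choose $q'$ with $q\,\mathbb P(Z^2\le A)<q'<q$. With probability tending to one, every vector defining $T_m$, $m\in I$, has fewer than $q'n-1$ entries in $[0,A]$. For large $n$, we have $w_k\ge1/2$ when $k\le q'n$, and always $0\le w_k\le1$. On this event, (2.2) gives
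$$T_{m-1}-T_m\ge\tfrac12\min(Y_m,A)-C_m\qquad(m\in I).$$
The right-hand sides are i.i.d., with bounded variance and with mean at least $A/2-2$ for large $n$. There are $O(\sqrt n)$ of them. By Kolmogorov's maximal inequality, with probability tending to one,
$$T_m-T_{m'}\ge(A/2-2)(m'-m)-n^{1/3}\qquad\text{for all }m<m'\text{ in }I.$$
Any interval of length $K\sqrt n$ then contains $T_m$ for at most $1+(K\sqrt n+n^{1/3})/(A/2-2)$ indices $m\in I$.

The variable $N$ is independent of the $T_m$. It satisfies $\max_m\mathbb P(N=m)=O(n^{-1/2})$ and $\mathbb P(N\notin I)\le R^{-2}$. Letting $n$, then $A$, then $R$ tend to infinity proves (5.1).

Next, use stochastic monotonicity to couple the samples so that $X_i^\theta\ge X_i^0$, with the same outliers. We have $\mathbb E(X_i^\theta-X_i^0)\le a_i$. This is clear on the line. On the circle, it follows because $y^2-|y|^2$ is even and convex, being a maximum of affine functions.

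By (2.2), the two distances differ by a nonnegative variable of mean at most $\sum a_i$. Markov's inequality gives
$$\mathbb P_\theta(D_w>t)-\mathbb P_0(D_w>t)\le\mathbb P_0\big(t-K\sqrt n<D_w\le t\big)+\frac{\sum a_i}{K\sqrt n}.$$
Use (5.1), then let $K\to\infty$. ∎

## 6. Image model and discussion.

### 6.1. Functions of the two patches.

Some dissimilarities, such as those built on impulse detectors, use the gray levels themselves and not only their differences. In the worst case over the original patches, this brings no gain when the Gaussian noise is low.

For a function $D(P,Q)$, define the error as in Section 2.2, with one change. The first probability is maximized over $P^0=Q^0\in[0,M]^n$, and the second over the pairs in $[0,M]^n$ with $P^0-Q^0\in\Theta_n'$.

**Proposition 6.1.** *In the image model with $\sigma=\sigma_n>0$ tending to $0$, the infimum of the error over all measurable functions $D(P,Q)$ tends to $2\Phi(-r\gamma/2)$. Signed weights on circular differences attain this limit. If also $\sigma\sqrt n\to0$, they attain it on ordinary differences, and the bound of Lemma 4.2 for $\Theta_n'$ holds with ordinary differences.*

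*Proof.* The upper bound for circular differences is Theorem 4.1(b).

For the lower bound, draw independent midpoints $m_i$, uniform on $[M/4,3M/4]$, and put $P^0=m+\theta/2$ and $Q^0=m-\theta/2$. Under the first hypothesis, $\theta=0$. Under the second, $\theta_i=\pm s\sqrt{a_i}$, with independent random signs and the prior (4.5). These patches lie in $[0,M]^n$ for large $n$. We also reveal the positions of the impulses, which can only help.

The pixel pairs are then i.i.d., with a likelihood ratio of the form $1+\rho n^{-1/2}g_n$. There are three cases.

- If neither pixel is an impulse, their sum is independent of their difference and carries no information. Thus $g_n=h_{\mu_n}((P_i-Q_i)/s)$.
- If both are impulses, $g_n=0$.
- If exactly one is an impulse, the other has the null law of $m_i+\sigma Z$, and $g_n=\mathbb E[v_n(Z)\mid m_i+\sigma Z]$ with $v_n=\frac12\int h_{a/2}\,\mu_n(da)$.

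In the last case, the conditional law of $Z$ is the normal law restricted to an interval whose endpoints tend to $-\infty$ and $+\infty$ in probability. The variables $v_n(Z)$ are centered and bounded in $L^4$. Hence this part of $g_n$ tends to $0$ in probability, and so in $L^2$. We obtain
$$\|g_n\|_2^2\to q\,\mathbb Eh_\mu(Z)^2=\gamma^2 .$$
Lemma 4.3 applies, and we let $\rho\downarrow r$.

Finally, fix a profile, and let $A$ be as in the proof of Lemma 4.2. The ordinary and circular values of $\min(X_i,A)$ differ only in two situations. Either an impulse produces a circular value at most $A$, or a clean difference exceeds $M/2$ in absolute value. Both have probability $O(\sigma)$, uniformly over the patches considered. Only $O_{\mathbb P}(n\sigma)=o_{\mathbb P}(\sqrt n)$ indices are therefore affected.

With probability tending to one, both versions of $D_w$ are unchanged by truncation at $A$. By (2.2), they then differ by $o_{\mathbb P}(\sqrt n)$, which does not affect the limit derived from (4.3). ∎

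### 6.2. Pure impulse noise.

Sections 4 and 5 require $s>0$. The case $s=0$ with $F(0)=0$ has an elementary answer. Consider the differences with at least $m\geq1$ nonzero entries. The number of zero $X_i$ is binomial with parameters $(n,q)$ for equal patches. Under every such difference, it is stochastically at most a binomial with parameters $(n-m,q)$.

If $m$ pixels are chosen at random and their $\theta_i^2$ are drawn from $F$, this number is a sufficient statistic, and the likelihood ratio is monotone in it. A test of the form $X_{(k)}>0$ is therefore exactly minimax for every $n$.

### 6.3. Scope.

The optimality results for mixed noise are asymptotic in the patch size. They concern two patches with independent noises, and the thresholds use the noise parameters. The signed weights are proved optimal only on $\Theta_n'$, and they need not define a nonnegative quantity. Theorem 5.1(c) concerns vanishing Gaussian noise, and does not contradict the good results reported in [5] for small patches. We have run no denoising experiments.

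## 7. Conclusion.

The expansion of Delon and Desolneux extends to arbitrary patches and to mixed noise, with explicit remainders. For large patches under mixed noise, their family of distances contains an asymptotically minimax member among all monotone dissimilarities, and on small differences its signed version is asymptotically minimax among all functions of the pixel differences. When the Gaussian noise tends to zero, the optimal nonnegative weights stop at a fraction of the ranks strictly below $q$, and the binomial weights miss the optimal detection scale. Two questions remain open: the best weights at a given small patch size, and the effect of overlapping patches on the selection of nearest neighbors.

## REFERENCES

[1] D. D. Boos, *A differential for L-statistics*, Ann. Statist., 7 (1979), pp. 955–959.

[2] A. Buades, B. Coll, and J.-M. Morel, *A review of image denoising algorithms, with a new one*, Multiscale Model. Simul., 4 (2005), pp. 490–530.

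[3] H. Chernoff, J. L. Gastwirth, and M. V. Johns, *Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation*, Ann. Math. Statist., 38 (1967), pp. 52–72.

[4] C.-A. Deledalle, L. Denis, and F. Tupin, *How to compare noisy patches? Patch similarity beyond Gaussian noise*, Int. J. Comput. Vis., 99 (2012), pp. 86–102.

[5] J. Delon and A. Desolneux, *A patch-based approach for removing impulse or mixed Gaussian-impulse noise*, SIAM J. Imaging Sci., 6 (2013), pp. 1140–1174.

[6] J. Delon, A. Desolneux, and T. Guillemot, *PARIGI: a patch-based approach to remove impulse-Gaussian noise from images*, Image Processing On Line, 6 (2016), pp. 130–154.

[7] R. Garnett, T. Huegerich, C. Chui, and W. He, *A universal noise removal algorithm with an impulse detector*, IEEE Trans. Image Process., 14 (2005), pp. 1747–1754.

[8] J. González Cázares and A. Jaramillo, *Robust scale estimation in additive noise via weighted order statistics*, arXiv:2608.22165, 2026.

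[9] H. Hu, B. Li, and Q. Liu, *Removing mixture of Gaussian and impulse noise by patch-based weighted means*, arXiv:1403.2482, 2014.

[10] P. J. Huber, *Robust Statistics*, Wiley, 1981.

[11] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[12] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.

[13] H. Rieder, *One-sided confidence about functionals over tangent cones*, arXiv:1412.1701.

[14] T. Robertson, F. T. Wright, and R. L. Dykstra, *Order Restricted Statistical Inference*, Wiley, 1988.

[15] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
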